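# On the ranking of model inputs by Sobol indices and stochastic orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobol indices are commonly used to rank the inputs of a model. We ask when the more uncertain of two inputs is ranked first. The dispersive and excess wealth orders guarantee this for large classes of models, with no additive or multiplicative structure. For arbitrary functions of a sum of inputs, under a mild condition on the laws, the exact answer is the "less noisy" order of information theory. We also show that, among laws with sufficiently light tails, only the Gaussian makes Sobol indices rank the inputs of every ridge function according to their coefficients.

## Introduction

A sensitivity analysis usually ends with a ranking, which tells the modeller which parameter should be estimated first. Cousin, Janon, Maume-Deschamps and Niang [4] related Sobol indices to stochastic orders. They proved that the index of an input increases when its law is made larger and more dispersed, mainly for additive and multiplicative models with convexity properties. Their results compare two analyses, and do not say which input comes first within one analysis. This leads to the following question. *When two inputs act on the output in comparable ways, is the more uncertain one ranked first, and for which stochastic order?*

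For an output $f(X)$ with independent inputs $X=(X_1,\dots,X_k)$, the Sobol index of $X_j$ is
$$S_j=\frac{\operatorname{Var}(\mathbb E(f(X)\mid X_j))}{\operatorname{Var}(f(X))}.$$
The answer can be negative even in simple cases. Let $X_1\sim\mathcal U[0,1]$, $X_2\sim\mathcal U[0,3/2]$ and $f(x)=\cos(2\pi(x_1+x_2))$. The model is symmetric, and $X_2$ is larger and more dispersed than $X_1$. Yet
$$S_2=0<S_1=\frac{4}{9\pi^2}.\tag{0.1}$$

Our results are the following. They hold simultaneously for first-order indices, total indices and Shapley effects, whatever the laws of $X_3,\dots,X_k$.

- If $0\le\partial_1f\le\partial_2f$, then $X_2$ is ranked at least as high as $X_1$ whenever it is larger in the dispersive order. Among non decreasing models, this condition on $f$ is also necessary. If $f$ is moreover convex in $x_2$, the excess wealth order suffices (Theorem 2.2).
- For symmetric log-concave laws, such as uniform and Gaussian ones, $|\partial_1f|\le\partial_2f$ is enough (Theorem 2.6).
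- Suppose that the characteristic function of $X_1$ is almost everywhere non zero. Then $X_2$ is ranked at least as high as $X_1$ in *every* model $\Phi(X_1+X_2,X_3,\dots,X_k)$ if and only if the additive channel with noise $X_1$ is less noisy, in the sense of Körner and Marton [7], than the one with noise $X_2$ (Theorem 2.11).
- A Gaussian $X_2$ has this last property only if $X_1$ is Gaussian too (Theorem 2.13). For identically distributed inputs, the ranking by coefficients holds for self-decomposable laws, and fails for all non Gaussian laws with sufficiently light tails (Proposition 3.1).

The closest ranking results we know concern special laws. Papaioannou and Straub [12] and Ullmann [16] treat indicators of half-spaces with Gaussian inputs. Butucea, Delmas, Dutfoy and Schoonaert [3] rank inputs by Csiszár indices, for Gaussian and Bernoulli vectors and for additive models built from Lévy processes. Sobol and Kucherenko [15] bound total indices by mean squared derivatives, and observe that these may give a different ranking. Our distinction between monotone and arbitrary models parallels Lehmann's comparison of location experiments [8], where monotone decision problems lead to the dispersive order and arbitrary ones to convolution.

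We write $\mu_j$, $Q_j$ and $\varphi_j$ for the law, the quantile function and the characteristic function of $X_j$. For $\alpha\subset\{1,\dots,k\}$, we set $X_\alpha=(X_j,\ j\in\alpha)$. Constants are counted as Gaussian variables.

Section 1 contains the orders and three lemmas. The main results are proved in Section 2. Section 3 applies them to ridge functions and to the financial models of [4], and Section 4 concludes.

## 1. Comparison of input laws

Our reference for the classical orders is [14].

### 1.1. Stochastic orders

**Definition 1.1.** Let $D=Q_2-Q_1$. In (1), (2) and (4), the means are assumed finite.

1. $X_1\le_{\rm cx}X_2$ (convex order) if $\mathbb Eg(X_1)\le\mathbb Eg(X_2)$ for every convex $g$.
2. $X_1\le_{\rm dil}X_2$ (dilation order) if $X_1-\mathbb EX_1\le_{\rm cx}X_2-\mathbb EX_2$.
3. $X_1\le_{\rm disp}X_2$ (dispersive order) if $D$ is non decreasing.
4. $X_1\le_{\rm ew}X_2$ (excess wealth order) if $\int_p^1(D(u)-D(p))\,du\ge0$ for all $p\in(0,1)$.
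5. $X_1\le_{\rm ln}X_2$ ($X_1$ is less noisy than $X_2$) if, for all probability measures $\rho,\tau$ on $\mathbb R$,
$$\mathrm{KL}(\rho*\mu_2\,\|\,\tau*\mu_2)\le \mathrm{KL}(\rho*\mu_1\,\|\,\tau*\mu_1),$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence.

Definition (4) agrees with that of [4], since $\int_p^1(Q_j(u)-Q_j(p))\,du=\mathbb E(X_j-Q_j(p))_+$. For integrable variables, (3) implies (4), which implies (2).

We set $\chi^2(\rho\|\tau)=\int(d\rho/d\tau)^2d\tau-1$ if $\rho\ll\tau$, and $+\infty$ otherwise. Equivalently,
$$1+\chi^2(\rho\|\tau)=\sup_h\Big(2\int h\,d\rho-\int h^2d\tau\Big),\tag{1.1}$$
where $h$ ranges over the bounded real Borel functions. We shall use the following known facts.

**Proposition 1.2.**

1. (Strassen, see [14, Section 3.A].) If $X_1\le_{\rm cx}X_2$, the two variables can be coupled so that $X_1=\mathbb E(X_2\mid X_1)$.
2. (Bobkov [1].) Let $\xi$ have a symmetric log-concave density and distribution function $F$. If $A$ is a Borel set with $\mathbb P(\xi\in A)\ge p\in(0,1)$, then $\mathbb P(\operatorname{dist}(\xi,A)\le t)\ge F(F^{-1}(p)+t)$ for all $t>0$.
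3. (Makur and Polyanskiy [10, Theorem 1].) The relation $\le_{\rm ln}$ is unchanged if $\mathrm{KL}$ is replaced by $\chi^2$ in its definition.

### 1.2. Some consequences of these orders

The first lemma is a form of the classical majorization criterion. The second is a standard consequence of isoperimetry.

**Lemma 1.3.** *Let $U\sim\mathcal U[0,1]$, and let $g,h\in L^1(0,1)$ have the same integral. If $\int_Eg\le\int_p^1h$ for every $p$ and every Borel set $E$ of measure $1-p$, then $g(U)\le_{\rm cx}h(U)$. If $g$ is non decreasing, it is enough to consider $E=(p,1)$.*

*Proof.* Taking $E=\{g>c\}$ gives $\int(g-c)_+\le\int_p^1(h-c)\le\int(h-c)_+$ for every $c$. As the means are equal, this is the convex order. If $g$ is non decreasing, then $\int_Eg\le\int_p^1g$. ∎

**Lemma 1.4.** *Let $\xi$ have a symmetric log-concave density, and let $\gamma$ be $1$-Lipschitz on the interior of its support. Then $\gamma(\xi)\le_{\rm disp}\xi$.*

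*Proof.* Let $Q$ be the quantile function of $\gamma(\xi)$. Take $p<q$ and $t=F^{-1}(q)-F^{-1}(p)$. Proposition 1.2(2), applied to $A=\{\gamma\le Q(p)\}$, gives $\mathbb P(\gamma(\xi)\le Q(p)+t)\ge q$. Hence $Q(q)-Q(p)\le t$. ∎

**Lemma 1.5.** *Let $X_1\le_{\rm ew}X_2$, $p\in(0,1)$ and $U_p\sim\mathcal U[p,1]$. There is a constant $c$ such that $D\le c$ on $(0,p]$ and $Q_1(U_p)+c\le_{\rm cx}Q_2(U_p)$.*

*Proof.* Set $\bar D(u)=(1-u)^{-1}\int_u^1D$. By hypothesis $\bar D\ge D$. The function $\bar D$ is locally absolutely continuous with derivative $(\bar D-D)/(1-u)$, so it is non decreasing.

Take $c=\bar D(p)$. For $u\le p$, we have $D(u)\le\bar D(u)\le c$. For $q\ge p$, we have $\int_q^1(Q_1+c)\le\int_q^1Q_2$, with equality at $q=p$. Lemma 1.3, rescaled to $(p,1)$, concludes the proof. ∎

## 2. Impact on the ranking of the inputs

### 2.1. Domination of one input by another

Let $f$ be a Borel function on a product of open intervals $I_1\times\dots\times I_k$. The inputs $X_j\in I_j$ are independent, and $f(X)$ is always assumed square integrable. Set $V_\alpha=\operatorname{Var}(\mathbb E(f(X)\mid X_\alpha))$ and $V=\operatorname{Var}(f(X))$. When $V>0$, the first-order index, the total index and the Shapley effect [11] of $X_j$ are
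$$S_j=\frac{V_{\{j\}}}V,\qquad S_{T_j}=1-\frac{V_{\{j\}^c}}V,\qquad \mathrm{Sh}_j=\sum_{\alpha\not\ni j}w_{|\alpha|}\frac{V_{\alpha\cup\{j\}}-V_\alpha}{V},$$
where $w_m=m!(k-m-1)!/k!$.

**Definition 2.1.** We say that $X_2$ *dominates* $X_1$ in the model $f$ if $V_{\alpha\cup\{1\}}\le V_{\alpha\cup\{2\}}$ for every $\alpha\subset\{3,\dots,k\}$.

The two extreme choices of $\alpha$ give $S_1\le S_2$ and $S_{T_1}\le S_{T_2}$. Domination also gives $\mathrm{Sh}_1\le\mathrm{Sh}_2$, because
$$V(\mathrm{Sh}_2-\mathrm{Sh}_1)=\sum_{\alpha\subset\{3,\dots,k\}}(w_{|\alpha|}+w_{|\alpha|+1})(V_{\alpha\cup\{2\}}-V_{\alpha\cup\{1\}}).$$

Domination reduces to a problem in two variables. Fix $\alpha$ and a value $x_\alpha$, integrate out the inputs whose indices are not in $\alpha\cup\{1,2\}$, and call the result $G(x_1,x_2)$. Then $V_{\alpha\cup\{2\}}-V_{\alpha\cup\{1\}}$ is the average over $x_\alpha$ of
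$$\Delta(G)=\mathbb E\big[\mathbb E(G(X_1,X_2)\mid X_2)^2\big]-\mathbb E\big[\mathbb E(G(X_1,X_2)\mid X_1)^2\big].\tag{2.1}$$
It is therefore enough to prove that $\Delta(G)\ge0$.

### 2.2. Ranking when the model is monotone in both inputs

We consider the following condition, in which both points are required to lie in the domain:
$$f(x)\le f(x_1+s,x_2+t,x_3,\dots,x_k)\quad\text{whenever } t\ge0\text{ and } s+t\ge0.\tag{M}$$
For a $C^1$ function, it reads $0\le\partial_1f\le\partial_2f$.

**Theorem 2.2.**

1. *If (M) holds and $X_1\le_{\rm disp}X_2$, then $X_2$ dominates $X_1$.*
2. *If (M) holds, $f$ is convex in $x_2$ and $X_1\le_{\rm ew}X_2$, then $X_2$ dominates $X_1$.*
3. *Conversely, let $f$ be non decreasing in $x_1$ and $x_2$. If $V_{\{1\}}\le V_{\{2\}}$ for all finitely supported inputs with $X_1\le_{\rm disp}X_2$, then (M) holds.*

Part (1) uses an exchange argument of the kind developed by Hollander, Proschan and Sethuraman [6]. Part (2) combines it with Lemma 1.5.

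*Proof.* We truncate $f$, on both sides in case (1) and from below in case (2). The truncations satisfy the hypotheses and converge to $f$ in $L^2$. We may thus assume that $G$ is defined everywhere, with the value $+\infty$ allowed in case (2). It satisfies (M), and $G(X_1,X_2)\in L^2$ for almost every $x_\alpha$. Set
$$H(u,v)=G(Q_1(u),Q_2(v)),\qquad g(u)=\int_0^1H(u,v)\,dv,\qquad h(v)=\int_0^1H(u,v)\,du.$$
The functions $g$ and $h$ are non decreasing with the same integral, and $\Delta(G)=\int h^2-\int g^2$. By Lemma 1.3, it suffices to show that, for all $p\in(0,1)$,
$$\int_p^1(h-g)=\int_0^p\int_p^1\big(H(u,v)-H(v,u)\big)\,dv\,du\ \ge0.\tag{2.2}$$

(1) Let $u<v$. One goes from $(Q_1(v),Q_2(u))$ to $(Q_1(u),Q_2(v))$ with the increments $s=Q_1(u)-Q_1(v)$ and $t=Q_2(v)-Q_2(u)\ge0$. Since $s+t=D(v)-D(u)\ge0$, condition (M) gives $H(v,u)\le H(u,v)$. This proves (2.2).

(2) Take $c$ from Lemma 1.5. By Proposition 1.2(1), $Q_1(v)+c\in I_2$ for almost every $v>p$. For such $v$ and for $u<p$, condition (M) gives
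$$H(v,u)\le G(Q_1(u),Q_1(v)+c).$$
Indeed, here $s=Q_1(u)-Q_1(v)\le0$ and $s+t=c-D(u)\ge0$, so that $t\ge0$. The function $G(Q_1(u),\cdot)$ is an average of convex functions on $I_2$ with a common lower bound. Lemma 1.5 and Tonelli's theorem therefore give
$$\int_p^1G(Q_1(u),Q_1(v)+c)\,dv\le\int_p^1H(u,v)\,dv.$$
Integrating over $u<p$ proves (2.2).

(3) Make the other inputs constant and omit them from the notation. Let $X_1$ and $X_2$ be uniform on $\{x,x+t\}$ and $\{y,y+t\}$, with $t>0$. Then $V_{\{j\}}=d_j^2/4$, where $d_j\ge0$ is the difference between the two values of $\mathbb E(f(X)\mid X_j)$. A direct computation gives
$$d_2-d_1=f(x,y+t)-f(x+t,y).$$
Hence $f(x+t,y)\le f(x,y+t)$. Together with monotonicity, this is (M). ∎

**Remark 2.3.** No assumption on the locations of the inputs is needed. Suppose, as in [4], that $X_1\le_{\rm disp}X_2$ and also $Q_1\le Q_2$. For $u<v$, the pair $(Q_1(u),Q_2(v))$ then has a sum and a maximum at least as large as those of $(Q_1(v),Q_2(u))$. When $I_1=I_2$, the proof of (1) thus applies to every $f$ that is non decreasing, symmetric and Schur-convex in $(x_1,x_2)$.

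The convexity assumption in (2) cannot be dropped.

**Example 2.4.** Let $X_1$ and $X_2/2$ be Bernoulli variables with parameters $1/2$ and $1/4$, so that $X_1\le_{\rm ew}X_2$. For $f=\min(x_1+x_2,1)$, we find $V_{\{1\}}=9/64$ and $V_{\{2\}}=3/64$.

For functions of a sum, the scope of the dispersive and dilation orders can be described exactly.

**Proposition 2.5.** *Let $f=\Phi(x_1+x_2)$ with $\Phi$ continuous on $\mathbb R$, and consider finitely supported inputs.*

1. *The relation $X_1\le_{\rm disp}X_2$ always implies $V_{\{1\}}\le V_{\{2\}}$ if and only if $\Phi$ is monotone.*
2. *The relation $X_1\le_{\rm dil}X_2$ always implies $V_{\{1\}}\le V_{\{2\}}$ if and only if $\Phi$ is affine.*

*Proof.* Sufficiency follows from Theorem 2.2 applied to $\pm f$ in (1), and from $\operatorname{Var}X_1\le\operatorname{Var}X_2$ in (2).

For necessity, take $X_1=s+B_1\eta_1$ and $X_2=B_2\eta_2$. Here the $B_j$ are Bernoulli with parameter $\varepsilon$, the $\eta_j$ are finitely supported, and all four are independent. Since $\mathbb E(f(X)\mid B_j\eta_j=y)=\Phi(s+y)+O(\varepsilon)$, we have
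$$V_{\{j\}}=\varepsilon\,\mathbb E\big[(\Phi(s+\eta_j)-\Phi(s))^2\big]+O(\varepsilon^2).$$

In case (1), take constants $0<\eta_1<\eta_2$. We get $|\Phi(s+\eta_1)-\Phi(s)|\le|\Phi(s+\eta_2)-\Phi(s)|$. The level sets of $\Phi$ are therefore intervals, and $\Phi$ is monotone by the intermediate value theorem.

In case (2), $\Phi$ is monotone by (1), and we may assume that it is not constant. Taking $\eta_1=a$ and $\eta_2$ uniform on $\{a-b,a+b\}$ shows that $(\Phi-c)^2$ is convex for every value $c$ of $\Phi$. If $c$ is interior to the range, this convex function vanishes somewhere and takes positive values on both sides, so it tends to $+\infty$ at $\pm\infty$. The range of $\Phi$ is thus $\mathbb R$, and $\Phi^2-2c\Phi$ is convex for all real $c$. Letting $c\to\pm\infty$ shows that $\Phi$ is both concave and convex. ∎

### 2.3. Ranking when the model is monotone in one input only

We now allow $f$ to oscillate in $x_1$, and assume only that
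$$f(x)\le f(x_1+s,x_2+t,x_3,\dots,x_k)\quad\text{whenever } t\ge|s|.\tag{L}$$
For a $C^1$ function, this reads $|\partial_1f|\le\partial_2f$.

**Theorem 2.6.** *Assume (L). Suppose that $X_1\le_{\rm disp}\xi\le_{\rm disp}X_2$ for some $\xi$ with a symmetric log-concave density. Then $X_2$ dominates $X_1$.*

The proof applies Lemma 1.4 to the boundary of each level set.

*Proof.* By truncation, we may assume that $f$ is bounded. Let $F$ be the distribution function of $\xi$, let $J$ be the interior of its support, and let $\xi'$ be an independent copy of $\xi$. On $J$, the map $Q_1\circ F$ is $1$-Lipschitz, and the map $Q_2\circ F$ is increasing and does not decrease distances. Hence
$$\widetilde G(x,y)=G\big(Q_1(F(x)),Q_2(F(y))\big)$$
satisfies (L) on $J^2$. Computing (2.1) for $\widetilde G$ and the inputs $(\xi,\xi')$ gives $\Delta(G)$. By Lemma 1.3, it suffices to show that
$$\mathbb E\big[\widetilde G(\xi,\xi')\mathbf 1_{\{\xi\in E\}}\big]\le\mathbb E\big[\widetilde G(\xi,\xi')\mathbf 1_{\{\xi'>F^{-1}(p)\}}\big]\quad\text{whenever }\mathbb P(\xi\in E)=1-p.\tag{2.3}$$

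This inequality is linear in $\widetilde G$ and is an equality for constants. Each indicator $\mathbf 1_{\{\widetilde G>c\}}$ satisfies (L). Integrating over $c$, we may therefore assume that $\widetilde G$ takes its values in $\{0,1\}$.

Set $\gamma(x)=\inf\{y\in J:\widetilde G(x,y)=1\}$, with $\gamma(x)=\sup J$ if the set is empty. Condition (L) gives $\gamma(x')\le\gamma(x)+|x'-x|$. So either $\gamma$ is identically $+\infty$ or $-\infty$, and (2.3) is trivial, or $\gamma$ is finite and $1$-Lipschitz. In the latter case, set $W=-\gamma(\xi)$. Almost surely,
$$\widetilde G(\xi,\xi')=\mathbf 1_{\{W+\xi'>0\}}.$$

By Lemma 1.4, $W\le_{\rm disp}\xi'$. Let $g,h$ be the functions defined in the proof of Theorem 2.2 for the model $\mathbf 1_{\{x_1+x_2>0\}}$ and the inputs $(W,\xi')$. The variable $\mathbb E(\widetilde G(\xi,\xi')\mid\xi)$ has the law of $g(U)$, and $g$ is non decreasing. The left side of (2.3) is thus at most $\int_p^1g$. The right side equals $\int_p^1h$, and (2.2) concludes the proof. ∎

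In the usual setting of uniform or Gaussian inputs, a strict local ranking that holds everywhere is therefore also a global ranking.

**Corollary 2.7.** *Let $X_1$ and $X_2$ have the same symmetric log-concave density. If $f$ is $C^1$ and $|\partial_1f|<|\partial_2f|$ everywhere, then $X_2$ dominates $X_1$.*

*Proof.* The derivative $\partial_2f$ does not vanish, so it has a constant sign. Theorem 2.6 applies to $f$ or to $-f$. ∎

The strict inequality matters. After rescaling, (0.1) is a counterexample on the unit square with $|\partial_1f|=\frac23|\partial_2f|$. Moreover, neither symmetry nor log-concavity is sufficient alone in Theorem 2.6.

**Example 2.8.** Let $X_1,X_2$ be standard exponential variables and $f=-e^{(x_1-x_2)/3}$. Condition (L) holds, but $V_{\{1\}}=\frac13(\mathbb Ef(X))^2$ and $V_{\{2\}}=\frac1{15}(\mathbb Ef(X))^2$.

Next, let $X_1,X_2$ take the values $-1,0,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, and let $f=\mathbf 1_{\{|x_1|+x_2>1/2\}}$. Again (L) holds, but $V_{\{1\}}\sim2\varepsilon$ and $V_{\{2\}}\sim\varepsilon$ as $\varepsilon\to0$.

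**Remark 2.9.** Conditions (M) and (L) pass from $f$ to $\mathbf 1_{\{f>c\}}$. Theorems 2.2(1) and 2.6 thus rank the inputs for every exceedance event. After integration over $c$, they also rank the Cramér–von Mises indices of [5].

### 2.4. Ranking when there is no monotonicity

We now let the two inputs act through their sum, and put no restriction on the response.

**Definition 2.10.** We write $X_1\le_{\rm S}X_2$ if, for independent variables with these laws and for every bounded Borel $\Phi$,
$$\operatorname{Var}\big(\mathbb E(\Phi(X_1+X_2)\mid X_1)\big)\le\operatorname{Var}\big(\mathbb E(\Phi(X_1+X_2)\mid X_2)\big).$$

Set $A_j\Phi(x)=\mathbb E\Phi(x+X_j)$. The operators $A_1$ and $A_2$ commute with each other and with translations. The definition reads
$$\int|A_2\Phi|^2d\mu_1\le\int|A_1\Phi|^2d\mu_2.\tag{2.4}$$
Both sides are continuous on $L^2(\mu_1*\mu_2)$. So (2.4) may be checked on any dense subspace, and it then holds for all real or complex $\Phi$ in that space. By (2.1), $X_1\le_{\rm S}X_2$ holds if and only if $X_2$ dominates $X_1$ in every model $\Phi(x_1+x_2,x_3,\dots,x_k)$, for all laws of the other inputs.

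**Theorem 2.11.** *Assume that $\varphi_1\ne0$ Lebesgue-almost everywhere. Then*
$$X_1\le_{\rm S}X_2\iff X_1\le_{\rm ln}X_2.$$

The assumption holds if $\mathbb Ee^{\delta|X_1|}<\infty$ for some $\delta>0$, since $\varphi_1$ is then analytic. It also holds if $X_1$ is infinitely divisible. In the proof we use the $\chi^2$ form of $\le_{\rm ln}$ from Proposition 1.2(3).

*Proof.* Assume first that $X_1\le_{\rm S}X_2$. Applying (2.4) to the translates of a bounded real $\Phi$ gives the pointwise inequality
$$A_1\big[(A_2\Phi)^2\big]\le A_2\big[(A_1\Phi)^2\big].$$
Let $\rho,\tau$ be probability measures and let $h=A_1\Phi$. Then
$$\begin{aligned}
2\int h\,d(\rho*\mu_2)-\int h^2d(\tau*\mu_2)
&=2\int A_2A_1\Phi\,d\rho-\int A_2\big[(A_1\Phi)^2\big]d\tau\\
&\le2\int A_1A_2\Phi\,d\rho-\int A_1\big[(A_2\Phi)^2\big]d\tau\\
&\le1+\chi^2(\rho*\mu_1\,\|\,\tau*\mu_1).
\end{aligned}$$
The last step is (1.1) with the test function $A_2\Phi$.

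The first expression is continuous in $h\in L^2(m)$, where $m=(\rho+\tau)*\mu_2$. The functions $A_1\Phi$ are dense in this space. Indeed, if $\zeta$ is orthogonal to all of them, then $\varphi_1(t)\int e^{itx}\zeta(x)\,dm(x)=0$ for all $t$. The Fourier transform of $\zeta\,dm$ is continuous and vanishes almost everywhere, so $\zeta=0$.

The bound therefore holds for every bounded $h$. By (1.1),
$$\chi^2(\rho*\mu_2\,\|\,\tau*\mu_2)\le\chi^2(\rho*\mu_1\,\|\,\tau*\mu_1),$$
that is, $X_1\le_{\rm ln}X_2$.

Conversely, assume that $X_1\le_{\rm ln}X_2$. The quantity $\int(d\rho/d\tau)^2d\tau$ is homogeneous in each of $\rho$ and $\tau$, so its comparison extends to finite positive measures.

Let $w$ be a Borel function with $0<\inf w\le\sup w<\infty$, and let $\eta\in C_c(\mathbb R)$ be real. Set $w_n=w\mathbf 1_{[-n,n]}$, where $[-n,n]$ contains the support of $\eta$. For small $\delta>0$, the function $w_n+\delta\eta$ is non negative. We apply the comparison to the measures with densities $w_n+\delta\eta$ and $w_n$. With the convention $0/0=0$,
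$$\int\frac{((w_n+\delta\eta)*\mu_j)^2}{w_n*\mu_j}\,dx=\int w_n\,dx+2\delta\int\eta\,dx+\delta^2\int\frac{(\eta*\mu_j)^2}{w_n*\mu_j}\,dx.$$
The first two terms on the right do not depend on $j$. The last integral is finite, because $|\eta|\le Cw_n$ for some $C$, and its integrand decreases with $n$. Letting $n\to\infty$, we obtain
$$\int\frac{(\eta*\mu_2)^2}{w*\mu_2}\,dx\le\int\frac{(\eta*\mu_1)^2}{w*\mu_1}\,dx.\tag{2.5}$$

Now let $\Phi\in C_c(\mathbb R)$ be real. The functions $A_j\Phi$ are bounded, continuous and in $L^2(dx)$, and
$$\int(\eta*\mu_1)A_2\Phi\,dx=\int\eta\,A_1A_2\Phi\,dx=\int(\eta*\mu_2)A_1\Phi\,dx.$$
The Cauchy–Schwarz inequality and (2.5) give
$$\Big(\int(\eta*\mu_1)A_2\Phi\,dx\Big)^2\le\int\frac{(\eta*\mu_1)^2}{w*\mu_1}\,dx\ \int(A_1\Phi)^2(w*\mu_2)\,dx.$$
By Plancherel's theorem and the assumption on $\varphi_1$, the functions $\eta*\mu_1$ are dense in $L^2(dx)$. The weight $w*\mu_1$ is bounded above and away from $0$. We may therefore let $\eta*\mu_1$ tend to $(w*\mu_1)A_2\Phi$, which yields
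$$\int(A_2\Phi)^2(w*\mu_1)\,dx\le\int(A_1\Phi)^2(w*\mu_2)\,dx.$$
Take $w=\varepsilon+a^{-1}\mathbf 1_{[0,a]}$, let $\varepsilon\to0$, and then let $a\to0$. This gives (2.4) on $C_c(\mathbb R)$, which is dense in $L^2(\mu_1*\mu_2)$. ∎

**Remark 2.12.** If $X_2$ has the law of $X_1+W$ with $W$ independent of $X_1$, then $X_1\le_{\rm S}X_2$, with no assumption on $\varphi_1$. Indeed, $A_2\Phi(x)=\mathbb E[A_1\Phi(x+W)]$, and (2.4) follows from Jensen's inequality. Example 3.3 shows that this condition is not necessary.

Although $\le_{\rm S}$ is weaker than the convolution relation, Cramér's theorem on the factors of a Gaussian law extends to it.

**Theorem 2.13.**

1. *Assume that $X_1\le_{\rm S}X_2$ and that $\mathbb Ee^{c|X_2|}<\infty$ for all $c$. Then $X_1$ has the same integrability, and $\varphi_2=r\varphi_1$ on $\mathbb C$ for an entire function $r$.*
2. *Let $X_2$ be Gaussian. Then $X_1\le_{\rm S}X_2$ if and only if $X_1$ is Gaussian and $\operatorname{Var}X_1\le\operatorname{Var}X_2$.*

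*Proof.* (1) Write $e_z(x)=e^{izx}$. Let $N$ be an open real interval around $0$ on which $\varphi_1\ne0$, and set $r=\varphi_2/\varphi_1$ on $N$. For $t_m\in N$, we apply (2.4) to $\Phi=\sum_mc_me_{t_m}/\varphi_1(t_m)$ and get
$$\Big\|\sum_mc_mr(t_m)e_{t_m}\Big\|_{L^2(\mu_1)}\le\Big\|\sum_mc_me_{t_m}\Big\|_{L^2(\mu_2)}.$$
There is thus a linear contraction $T:L^2(\mu_2)\to L^2(\mu_1)$ with $Te_t=r(t)e_t$ for $t\in N$.

The map $z\mapsto e_z$ is entire with values in $L^2(\mu_2)$. Let $J$ be a bounded interval with $\mu_1(J)>0$. Then $z\mapsto(e_{-z}\,Te_z)|_J$ is entire with values in $L^2(J,\mu_1)$. For $z\in N$, its value is a constant function on $J$. By the identity theorem, the same is true for every $z\in\mathbb C$. Hence $r$ has an entire extension, which does not depend on $J$, and
$$Te_z=r(z)e_z\quad\mu_1\text{-almost everywhere, for each }z\in\mathbb C.$$

The identity $\int Te_z\,d\mu_1=\varphi_2(z)$ holds on $N$, and therefore on $\mathbb C$. For purely imaginary $z$ we have $\varphi_2(z)>0$, so $r(z)\ne0$ and $e_z\in L^2(\mu_1)$. Thus $X_1$ has all exponential moments, and $r\varphi_1=\varphi_2$ on $\mathbb C$.

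(2) Sufficiency follows from Remark 2.12. For necessity, note that $r$ has no zero, because $\varphi_2$ has none. By Jensen's inequality,
$$|r(z)|\,e^{-|z|\,|\mathbb EX_1|}\le\|Te_z\|_{L^2(\mu_1)}\le\|e_z\|_{L^2(\mu_2)}\le e^{C(1+|z|^2)}.$$
By Hadamard's factorization theorem, $r$ is the exponential of a polynomial of degree at most $2$. So is $\varphi_1=\varphi_2/r$, and $X_1$ is Gaussian. The choice $\Phi(x)=x$ orders the variances. ∎

Thus a non Gaussian input, however small, is ranked strictly above a Gaussian input, however large, by some bounded function of their sum.

## 3. Examples

We first consider ridge functions, and then the three financial models studied numerically in [4]. Table numbers refer to the arXiv version of [4].

### 3.1. Ridge functions

Consider the output $\Phi(a_1\xi_1+\dots+a_k\xi_k)$, where the $\xi_j$ are independent copies of $\xi$ and $0<a_1\le a_2$. If $\Phi$ is monotone, Theorem 2.2 shows that $\xi_2$ dominates $\xi_1$, for every law of $\xi$. Domination holds for all $\Phi$ and all $a_3,\dots,a_k$ exactly when $a_2/a_1$ belongs to
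$$\Lambda(\xi)=\{\lambda\ge1:\ \xi\le_{\rm S}\lambda\xi\}.$$

Recall that $\xi$ is *self-decomposable* if, for every $\lambda>1$, the variable $\lambda\xi$ has the law of $\xi$ plus an independent variable [13]. Gaussian, stable, gamma and Laplace laws are examples. This class plays a similar role for maximal correlation in the work of Bryc, Dembo and Kagan [2]. We write $\varphi$ for the characteristic function of $\xi$.

**Proposition 3.1.**

1. *If $\xi$ is self-decomposable, then $\Lambda(\xi)=[1,\infty)$.*
2. *If $\mathbb E\exp(|\xi|^{1+\delta})<\infty$ for some $\delta>0$ and $\xi$ is not Gaussian, then $\Lambda(\xi)$ has finitely many points in each bounded interval.*
3. *If $\xi\sim\mathcal U[0,1]$, then $\Lambda(\xi)=\{1,2,3,\dots\}$.*

*Proof.* Part (1) follows from Remark 2.12.

In (2), the inequality $|zx|\le|x|^{1+\delta}+|z|^{1+1/\delta}$ shows that $\varphi$ is entire of finite order. If it had no zero, it would be the exponential of a polynomial. By Marcinkiewicz's theorem [9], only Gaussian laws have such characteristic functions. So $\varphi(z_0)=0$ for some $z_0\ne0$. Theorem 2.13(1) gives $\varphi(\lambda z_0)=0$ for all $\lambda\in\Lambda(\xi)$, and $\varphi$ has finitely many zeros in each compact set.

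In (3), the choice $z_0=2\pi$ forces $\lambda$ to be an integer. For an integer $\lambda$, Remark 2.12 applies with $W$ uniform on $\{0,\dots,\lambda-1\}$. ∎

Part (2) covers every non constant bounded law, including the truncated laws used in [4]. For laws with heavier tails, there is an exact test.

**Proposition 3.2.** *Assume that $\xi$ is integrable and that $\varphi$ has no real zero. Set $\psi(t)=t\varphi'(t)/\varphi(t)$. Then $\Lambda(\xi)=[1,\infty)$ if and only if the kernel*
$$K(s,t)=\varphi(s-t)\big(\psi(s-t)-\psi(s)-\psi(-t)\big)$$
*is positive semidefinite.*

*Proof.* Set
$$M_\lambda(s,t)=\frac{\varphi(\lambda(s-t))}{\varphi(\lambda s)\,\overline{\varphi(\lambda t)}}.$$
Trigonometric polynomials are dense in $L^2$ of any probability measure on $\mathbb R$. Testing (2.4) on $\Phi=\sum_mc_me_{t_m}/(\varphi(t_m)\varphi(\lambda t_m))$ shows that $\lambda\in\Lambda(\xi)$ if and only if $M_\lambda-M_1$ is positive semidefinite. Moreover,
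$$\lambda\,\partial_\lambda M_\lambda(s,t)=\frac{K(\lambda s,\lambda t)}{\varphi(\lambda s)\,\overline{\varphi(\lambda t)}}.$$
Differentiating at $\lambda=1$ gives necessity. Integrating from $1$ gives sufficiency. ∎

Self-decomposability is not necessary, as the next example shows.

**Example 3.3.** Let $\xi=2Z+L+P$ with independent terms, where $Z$ is standard Gaussian, $L$ has density $e^{-|x|}/2$ and $P$ is Poisson with mean $1$. Then
$$\psi(t)=-4t^2+2\,\mathbb E(e^{itL}-1)+ite^{it}.$$
Let $h=\sum_mc_me_{t_m}$, and let $L'$ be a copy of $L$ independent of $\xi$. The three terms of $\psi$ give
$$\begin{aligned}\sum_{m,n}c_m\overline{c_n}K(t_m,t_n)={}&8\,\mathbb E|h'(\xi)|^2+2\,\mathbb E|h(\xi+L')-h(\xi)|^2\\&+2\operatorname{Re}\mathbb E\Big[h'(\xi+1)\,\overline{\big(h(\xi+1)-h(\xi)\big)}\Big].\end{aligned}$$

Because of the Laplace term, the density $p$ of $\xi$ satisfies $p(x-u)\le e^{|u|}p(x)$. Hence $\mathbb E|h'(\xi+u)|^2\le e\,\mathbb E|h'(\xi)|^2$ for $0\le u\le1$. Writing $h(\xi+1)-h(\xi)=\int_0^1h'(\xi+u)\,du$, we see that the last term above is at least $-2e\,\mathbb E|h'(\xi)|^2$. Since $8>2e$, we get $\Lambda(\xi)=[1,\infty)$.

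However, the Lévy measure of $\xi$ has an atom at $1$, whereas self-decomposable laws have absolutely continuous Lévy measures [13, Section 15]. So, for some $\lambda>1$, we have $\xi\le_{\rm S}\lambda\xi$ although the law of $\xi$ is not a convolution factor of that of $\lambda\xi$.

### 3.2. Value at Risk

The output is $S_0\exp(\mu T+\sigma z\sqrt T)-K$, where $z>0$ is a Gaussian quantile. It is an increasing convex function of the sum of $T\mu$ and $z\sqrt T\sigma$. By Theorem 2.2(2), if one of these two variables is larger in the excess wealth order, it dominates the other.

For uniform laws, one only has to compare the lengths of their supports. With $T=1$ and $z\approx1.28$, $\sigma$ dominates $\mu$ when both are $\mathcal U[0,1]$, and $\mu$ dominates $\sigma$ when the law of $\mu$ is changed to $\mathcal U[0,2]$. This agrees with [4, Table 1], where $(S_{T_\mu},S_{T_\sigma})$ equals $(0.41,0.64)$ and $(0.73,0.36)$ respectively.

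### 3.3. Vasicek model

With $B(s)=(1-e^{-as})/a$, the price $P$ of a zero coupon bond satisfies
$$\log P=-r_0B(T)-ab\int_0^TB(s)\,ds+\frac{\sigma^2}2\int_0^TB(s)^2ds.$$
Suppose that $0\le\sigma T\le a$ on the parameter domain. Since $0\le B\le T$ on $[0,T]$, we have $0\le\partial_\sigma P\le-\partial_bP$. The price is also convex in $b$. By Theorem 2.2(2), $b$ dominates $\sigma$ as soon as $\sigma\le_{\rm ew}-b$, for every law of $a$ on that domain.

### 3.4. Heston model

The price of a call is
$$C=\mathbb E\big(S_0e^{-qT}M-Ke^{-rT}\big)_+,$$
where $M\ge0$ is integrable and its law depends only on $(\kappa,\theta,\sigma,\sigma_0,\rho)$. Set $y=-q$. The price is non decreasing in $r$ and convex in $y$. For $t\ge0$ and $s\ge-t$,
$$C(r+s,y+t)\ge C(r-t,y+t)=e^{tT}C(r,y)\ge C(r,y).$$
So (M) holds. By Theorem 2.2(2), *the dividend rate $q$ dominates the interest rate $r$ whenever $r\le_{\rm ew}-q$, for all laws of the five other parameters.*

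This proves the ordering of the total indices $0.32$ and $0.39$ observed in [4, Table 4] for $r,q\sim\mathcal U[0,1]$. For $r\sim\mathcal U[0,2]$ the hypothesis fails, and the same table shows the opposite ranking.

## 4. Concluding remarks

Which stochastic order Sobol rankings respect depends on the response. For functions of a sum, the dilation order is adequate only for affine responses. The excess wealth order is adequate for increasing convex responses, and the dispersive order for monotone ones. For arbitrary responses, the less noisy order is necessary and sufficient, under the assumption of Theorem 2.11.

Two characterizations remain open. We have not described the weakest relation between two laws that guarantees the ranking for all monotone responses. We also have not described all the laws for which condition (L) implies domination.
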